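# The Worst-Case Number of Entropic Exchanges for Affine Min-Max Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The entropic exchange method minimizes a log-sum-exp approximation, with parameter $p$, of the maximum of finitely many functions. It then adds a most violated function, and it stops once the violation is at most $\gamma$. Lin, Wu and Sheu proved termination for $\gamma>0$ but did not count the exchanges. We count them for affine functions bounded by 1 on a compact convex set in fixed dimension $n\ge2$, with $p$ large and constant during the run. If $K=p\gamma+\ln p\le p^{1/100}$, the worst case is $\exp\{\Theta(\ln p\,\ln\ln K/\ln K)\}$. The lower bound comes from a planar program in which every subproblem has a unique minimizer and every added index is the unique most violated one. Consequently, for $1/\gamma\le p\le\gamma^{-O(1)}$, the worst case is polylogarithmic in $1/\gamma$ exactly when $p\ge\gamma^{-1-\Omega(1)}$.

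**Keywords**— Min-max Programs, Entropic Regularization, Exchange Methods, Iteration Complexity, Lower Bounds.

## 1. INTRODUCTION

The subject of this paper is the program

$$(P)\qquad \min_{x\in X}F(x),\qquad F(x)=\max_{t\in T}f(t,x),$$

where $X\subset\mathbb R^n$ is compact and convex, $T$ is compact and $f$ is continuous. We assume throughout that every $f(t,\cdot)$ is affine and that $|f|\le1$ on $T\times X$. The optimal value is denoted by $\alpha^*$. Linear Chebyshev approximation with bounded coefficients is, after scaling, of this form.

The Remez-type methods of Kelley (1960) and Blankenship & Falk (1976) replace $T$ by a growing finite set $T_m=\{t_1,\dots,t_m\}$. Sheu & Lin (2004) combined this idea with the entropic regularization

$$F_p^m(x)=\frac1p\ln\sum_{t\in T_m}\exp\{pf(t,x)\}.$$

Auslender et al. (2009) proved convergence for a general class of such combinations. Lin, Wu & Sheu (2012) admitted semi-infinite constraints and a tolerance $\gamma>0$. They showed that their method stops, with an objective value exceeding $\alpha^*$ by at most

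$$\gamma+\frac{\ln m}{p}. \tag{1}$$

Their proof is by compactness, so it does not say how large $m$ becomes or how $m$ depends on $p$. A large $p$ causes numerical trouble. The usual choice in smoothing methods therefore makes the two terms of (1) comparable, as in Nesterov (2005).

Most quantitative results concern methods without entropic regularization. Mutapcic & Boyd (2009) obtained an $O(\gamma^{-n})$ bound by a packing argument; see also Turan et al. (2023). Packing works for the entropic method too. The added functions are pairwise more than $\gamma$ apart in the uniform norm, so there are at most $(1+2/\gamma)^{n+1}$ of them. Better rates are known under strong convexity (Oustry & Cerulli, 2025) or nondegeneracy (Flinth et al., 2021). Royset & Pee (2012) analyzed smoothing on grids chosen in advance.

The closest lower bound is Nemirovski's example for Kelley's method; see Hiriart-Urruty & Lemaréchal (1993, Chapter XV) and Nesterov (2004, Section 3.3). It makes unfavorable choices among the many minimizers of a piecewise linear model, and such choices disappear when the smoothed model has a unique minimizer. Zhang et al. (2010) gave lower bounds for quadratically regularized problems in high dimension. For the entropic method in fixed dimension, we know of no published lower bound and no published subpolynomial upper bound.

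We prove both. Let $N_n(p,\gamma)$ be the worst-case number of exchanges when $p$ is constant and a most violated index is added, and put

$$K=p\gamma+\ln p .$$

For $n\ge2$, large $p$ and $K\le p^{1/100}$, we show that

$$c\,\frac{\ln p\,\ln\ln K}{\ln K}\ \le\ \ln N_n(p,\gamma)\ \le\ C_n\,\frac{\ln p\,\ln\ln K}{\ln K}, \tag{2}$$

where $c>0$ is absolute and $C_n$ depends only on $n$. In particular,

$$N_n(p,0)=p^{\Theta(\ln\ln\ln p/\ln\ln p)},$$

and the same order holds when the two terms of (1) are balanced. For that choice, finite termination cannot be improved to a linear rate or to any polylogarithmic count, even with two variables. With $p=\gamma^{-1.01}$, on the other hand, the count is polylogarithmic in $1/\gamma$.

Section 2 constructs the planar example. Section 3 proves the upper bound, for all $0\le\gamma\le1$. Section 4 applies both to several choices of $p$.

## 2. A PLANAR EXAMPLE AND ITS LOWER BOUND PROOF

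We study the following method.

**Algorithm 1**

**Initial** Fix $p>0$, $\gamma\ge0$ and $T_1=\{t_1\}\subset T$. Put $m=1$.

**Step 1.** Compute a minimizer $x_m$ of $F_p^m$ over $X$.

**Step 2.** If $F(x_m)\le F_p^m(x_m)+\gamma$, STOP.

**Step 3.** Add an index $t_{m+1}$ with $f(t_{m+1},x_m)=F(x_m)$ to $T_m$, increase $m$ by one, and return to Step 1.

Consider the algorithms of Lin, Wu & Sheu (2012) with a vacuous semi-infinite constraint and with $p$ at its final value from the start. Their Algorithm 1 is then the case $\gamma=0$. For $\gamma>0$, every run of the method above is a run of their Algorithm 2, which accepts any violated index. Their requirement $p\ge(\ln m)^2$ holds in all runs below.

**Definition 1.**

An *exchange* is an execution of Step 3. The number $N_n(p,\gamma)$ is the supremum of the number of exchanges over all programs $(P)$ in $\mathbb R^n$ and all runs of Algorithm 1.

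The example starts from a nearly linear objective, for which a short list of cuts makes the iterates zigzag along a parabola. Near each corner of the zigzag, the accumulated sum of exponentials is again nearly linear on a sufficiently small scale. A copy of the whole construction can therefore be inserted there. Recursive insertion is in the spirit of Klee & Minty (1972), but here smoothness allows it without any increase in dimension.

In this section $M$ exceeds an absolute constant, and the constants in $O(\cdot)$ are absolute. Points of the plane are written $(s,y)$. For integers $0\le r\le M$, put

$$B=\lfloor\log_8M\rfloor,\qquad \Gamma=M^8,\qquad h_r=(2-r/M)\Gamma,\qquad \sigma_r=M^{24(r+1)},$$

$$\Omega=[-M,M]^2,\qquad \mathcal C=\{(s,y):y\ge M(1+|s|)\}.$$

Define $n_{-1}=0$ and $n_r=B+2+(B-1)n_{r-1}$, so that $(B-1)^{r+1}\le n_r\le M^{r+1}$. For $0\le i\le B+1$, let

$$s_i=\frac{1+2(-2)^i}{3},\qquad d_i=2^{i+1},\qquad P_i=(s_i,s_i^2),\qquad q_i(s,y)=y-2s_is+s_i^2 .$$

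The numbers $s_i=1,-1,3,-5,11,\dots$ are distinct odd integers of alternating sign, and $|s_i|\le d_i=O(M^{1/3})$. Moreover $q_i(P_j)=(s_j-s_i)^2$, and

$$|s_j-s_i|\ \begin{cases}\ge d_i/4,& j<i,\\ =d_i,& j=i+1,\ i+2,\\ \ge3d_i,& j\ge i+3.\end{cases} \tag{3}$$

**Definition 2.**

A finite sum $\Phi$ of exponentials of affine functions is *$r$-admissible* if, for some $\omega$ with $M^{23r}e^{-M^2}\le\omega\le M^{-2}$,

$$\nabla\Phi(P_0)=(0,\omega)\qquad\text{and}\qquad \omega^3I\preceq\nabla^2\Phi\preceq\omega M^{-7}I\ \text{ on }\Omega .$$

**Proposition 3.**

*Let $0\le r\le M$ and let $\Phi$ be $r$-admissible. There is a list of affine functions $c_1,\dots,c_{n_r}$ with the following properties.*

*(a) All coefficients, including the constant terms, have modulus at most $\sigma_r$. On $\mathcal C$ every $c_j$ is at most $-\Gamma$. On $-\mathcal C$ we have $c_1>3\Gamma$ and $c_1>c_j$ for $j>1$.*

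*(b) For $1\le k\le n_r$, the function $\Phi+\sum_{j\le k}e^{c_j}$ has a unique minimizer $\zeta_k$ over $\mathbb R^2$. It lies in $\Omega$, and $c_j(\zeta_k)\le0$ for $j\le k$.*

*(c) For $1\le k<n_r$, we have $c_{k+1}(\zeta_k)\ge h_r-M^7/3$, and $c_{k+1}(\zeta_k)>c_j(\zeta_k)$ for all $j\ne k+1$.*

**Proof.**

We use induction on $r$ and write $h=h_r$. Admissibility gives, on $\Omega$,

$$\nabla\Phi=(0,\omega)+O(\omega M^{-6}),\qquad \Phi=\Phi(P_0)+\omega\big(y-1+O(M^{-5})\big). \tag{4}$$

Define

$$c_1=\ln(\omega/\sigma_r)-\sigma_r(y-1),\qquad u_i=h\,(1-q_i/d_i^2)\quad(0\le i\le B).$$

The list will be

$$c_1,\ u_0,\ u_1,\ L_2,\ u_2,\ L_3,\ u_3,\ \dots,\ L_B,\ u_B,$$

where each $L_i$ is a list of length $n_{r-1}$. For $r=0$ these sublists are empty.

The gradient of $\Phi+e^{c_1}$ vanishes at $P_0$, so $\zeta_1=P_0$. Let $Q_j$ be the square with center $P_j$ and half-side $M^{-2}$. It lies in the interior of $\Omega$. The coefficients of the $u_i$ are $O(\Gamma)$, so (3) gives, on $Q_j$,

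$$u_j=h+O(M^6),\qquad u_i\le\tfrac{15}{16}h+O(M^6)\ \ (i\ne j),\qquad u_i\le-\Gamma\ \ (i\le j-3). \tag{5}$$

On $\mathcal C$ we have $q_i\ge M(1+|s|)/2$, and hence $u_i\le-\Gamma$. Also $c_1\le-\Gamma$ on $\mathcal C$ and on $Q_j$ for $j\ge2$.

We construct the $L_i$ in order, maintaining the following property.

(∗) The members of $L_i$ have coefficients of modulus at most $\sigma_r/4$. They are at most $-\Gamma$ on $\mathcal C$ and on every $Q_j$ with $j\ne i$.

Call a member of the list *negligible* at a point if its value there is at most $-M^3$. Since $n_r,\sigma_r\le e^{M^2}$, the exponentials of all negligible members together contribute $O(\omega M^{-20})$ to a value, a gradient or a Hessian.

*Part 1: the corners.* Let $1\le i\le B+1$, and suppose that the list has been constructed through $u_{i-1}$. Let $\Theta_i$ be $\Phi$ plus the exponentials of these members. Let $o_i=P_i+(a,b)$ minimize $\Theta_i$ over $\Omega$. We claim that

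$$o_i=P_i+O(M^{-4}),\quad\text{and all members through }u_{i-1}\text{ are nonpositive at }o_i. \tag{6}$$

All these members are negligible at $P_i+(0,M^{-4})$. Indeed, $u_{i-1}$ and $u_{i-2}$ (if present) vanish at $P_i$ and have $y$-derivative at most $-M^7$. The function $c_1$ is at most $-\sigma_rM^{-4}$ there, and (5) and (∗) cover the rest. Comparing $o_i$ with this point and using (4), we get

$$\omega b+\sum_c e^{c(o_i)}\le O(\omega M^{-4}),$$

where the sum is over the members through $u_{i-1}$. Thus $b\le O(M^{-4})$. Since $|b|\le2M$, the sum is $O(\omega M)$, which is less than 1. This proves the second half of (6).

For $i\ge2$, the inequalities $u_{i-1}(o_i)\le0$ and $u_{i-2}(o_i)\le0$ read $b\ge2s_{i-1}a$ and $b\ge2s_{i-2}a$. They imply $2|a|\le b$, and (6) follows.

For $i=1$, the inequality $c_1(o_1)\le0$ gives $b\ge-2M^2/\sigma_r$, so $b=O(M^{-4})$. The function $\Phi+e^{c_1}$ is $\omega^3$-strongly convex on $\Omega$ and stationary at $P_0$. Optimality of $o_1$ in the direction $P_0-o_1$ therefore yields

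$$e^{u_0(o_1)}\big(u_0(P_0)-u_0(o_1)\big)\ge\omega^3|o_1-P_0|^2 .$$

Here $h\le u_0(P_0)-u_0(o_1)\le h|o_1-P_0|$, so $e^{u_0(o_1)}\ge\omega^3/h$. Hence $h(2a-b)/4=u_0(o_1)=O(M^2)$, which completes (6).

By (6), $o_i$ is interior to $\Omega$. Since $\Theta_i$ is convex, and strictly convex on $\Omega$, the point $o_i$ is its unique minimizer over $\mathbb R^2$.

*Part 2: the inserted copy.* Let $r\ge1$ and $2\le i\le B$. Put $\lambda=s_i/(s_i-s_{i-1})$, which lies in $[1/2,3/4]$. Put $a_0=M^{-3}\operatorname{sgn}s_{i-1}$, and define

$$z=(\bar s,\bar y)=P_i+(a_0,\ 2s_{i-1}a_0+\varepsilon),$$

where $\varepsilon$ is chosen so that $e^{u_{i-1}(z)}=\lambda\omega d_{i-1}^2/h$. Since $u_{i-1}(z)=-h\varepsilon/d_{i-1}^2$, we have $\varepsilon=O(M^{-5})$. Direct substitution gives

$$u_{i-2}(z)=-\frac{h\,(2d_{i-2}M^{-3}+\varepsilon)}{d_{i-2}^2}\le-M^4,\qquad q_i(z)=2d_{i-1}M^{-3}+\varepsilon\in[M^{-3},M^{-2}]. \tag{7}$$

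Let $\mathcal D\subset Q_i$ be the disc of radius $M^{-16}$ about $z$. On $\mathcal D$, the function $u_{i-1}$ varies by $O(M^{-8})$ and all earlier members are negligible. Consequently

$$\nabla\Theta_i(z)=\omega\big[(0,1)+\lambda(2s_{i-1},-1)+O(M^{-6})\big]=\omega_1(-g,1).$$

Because $\lambda s_{i-1}=-(1-\lambda)s_i$, we have $\omega/5\le\omega_1\le\omega$ and $g=2s_i+O(M^{-5})$. Also $\omega^3I\preceq\nabla^2\Theta_i\preceq O(\omega\Gamma)I$ on $\mathcal D$.

Consider the affine map

$$\pi_i(s',y')=z+M^{-19}(s'-1)(1,g)+M^{-22}(y'-1)(0,1).$$

Its linear part has determinant $M^{-41}$ and norm $O(M^{-19+1/3})$. In particular $\pi_i(\Omega)\subset\mathcal D$. The gradient of $\Theta_i\circ\pi_i$ at $P_0$ is $(0,\omega')$, where $\omega'=\omega_1M^{-22}$. On $\Omega$, the eigenvalues of its Hessian lie between

$$\omega^3M^{-45}\ge(\omega')^3\qquad\text{and}\qquad O(\omega M^{-29-1/3})\le\omega'M^{-7}.$$

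Hence $\Theta_i\circ\pi_i$ is $(r-1)$-admissible. Let $L_i$ be the list supplied by the induction hypothesis, composed with $\pi_i^{-1}$.

We verify (∗). The inverse map is

$$s'=1+M^{19}(s-\bar s),\qquad y'=1+M^{22}\big(y-\bar y-g(s-\bar s)\big).$$

Its coefficients are $O(M^{23})$, so those of $L_i$ are $O(M^{23}\sigma_{r-1})\le\sigma_r/4$. Since $g=2s_i+O(M^{-5})$, the same formulas show that, for either sign, $(s,y)\in\pi_i(\pm\mathcal C)$ whenever

$$\pm\big(q_i(s,y)-q_i(z)\big)\ge2M^{-2}|s-\bar s|+M^{-20}. \tag{8}$$

By (7), the plus case of (8) holds on $\mathcal C$, where $q_i\ge M(1+|s|)/2$. It also holds on $Q_j$ for $j\ne i$, where $q_i\ge3$ and $|s-\bar s|\le M$. Property (a) of the inserted list now gives (∗).

At $o_i$ we have $q_i=O(M^{-11/3})$ and $|s-\bar s|=O(M^{-3})$. So the minus case of (8) holds there, and

$$o_i\in\pi_i(-\mathcal C). \tag{9}$$

*Part 3: the three properties.* The coefficient bound and the bound on $\mathcal C$ follow from the definitions and (∗). On $-\mathcal C$ we have $c_1\ge\sigma_r|y|>3\Gamma$. Every other member is at most $\sigma_r(1+|s|+|y|)/4\le\sigma_r|y|/2$ there. This proves (a).

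The successive minimizers are $P_0$, the corners $o_i$, and the images under $\pi_i$ of the minimizers for the inserted lists. Thus (b) follows from (6) and the induction hypothesis, because $c_1(P_0)<0$ and all members preceding $L_i$ are negative on $\mathcal D$.

For (c), let $\zeta_k\in Q_i$. At this point $c_1$ is nonpositive, and so are the members of $L_j$ for $j\ne i$. There are three cases.

1. The next member is $u_i$. The members of $L_i$, if any, are nonpositive at $\zeta_k$ by (b). So (5) gives (c).
2. The next member is the first of $L_i$. Then $\zeta_k=o_i$. By (9) and (a) for the inserted list, this member exceeds both $3\Gamma$ and the other members of $L_i$. By (5) it exceeds every $u_j$.
3. The next member is a later one of $L_i$. By induction it exceeds the other members of $L_i$, and its value is at least $h_{r-1}-M^7/3=h+2M^7/3$. By (5) it exceeds every $u_j$. ■

Two more functions suffice to start this process from a single index.

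**Theorem 4.**

*Let $p$ exceed an absolute constant, let $\gamma\ge0$, and suppose that $K\le p^{1/100}$. There are a program $(P)$ on $X=[-1,1]^2$ and an initial index for which Algorithm 1 has only one possible run, and this run makes at least*

$$\Big(\tfrac13\ln K\Big)^{\ln p/(48\ln K)}$$

*exchanges. Every iterate except the last satisfies $F(x_m)-\alpha^*>\gamma+(\ln m)/p$.*

**Proof.**

Take $M=K$ and $r=\lfloor\ln p/(24\ln K)\rfloor-2$. Then $M\ge\ln p$ is large, and

$$0\le r\le M,\qquad M^{24}\sigma_r\le p,\qquad r+1\ge\frac{\ln p}{48\ln K}.$$

Write $x=(\xi,\eta)$ and define

$$a_1=\Gamma(\xi-\eta),\qquad a_2=\Gamma(2\eta-\xi),\qquad \pi(s,y)=\big(M^{-19}(s-1),\,M^{-22}(y-1)\big).$$

We have $\pi(\Omega)\subset X$, and $|a_1|,|a_2|\le1$ on $\pi(\Omega)$. The function $\Phi=(e^{a_1}+e^{a_2})\circ\pi$ has gradient $(0,\omega)$ at $P_0$, with $\omega=M^{-14}$. On $\Omega$, the eigenvalues of its Hessian lie between a positive constant times $\omega^2$ and $O(M^{-22})$. So $\Phi$ is $r$-admissible.

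Take the list of Proposition 3. Let $T=\{1,\dots,n_r+2\}$ and $t_1=1$, and let the functions $pf(t,\cdot)$ be, in order,

$$a_1,\ a_2,\ c_1\circ\pi^{-1},\ \dots,\ c_{n_r}\circ\pi^{-1}.$$

Their moduli on $X$ are at most $M^{23}\sigma_r\le p$, so $|f|\le1$. Every point of $X$ with $\pm\eta\ge1/2$ lies in $\pi(\pm\mathcal C)$.

The first iterate is $(-1,1)$, where $a_2=3\Gamma$ is the unique largest function. The second is $\big(-1,-\frac23-\frac{\ln2}{3\Gamma}\big)$, because the strictly convex function $e^{a_1}+e^{a_2}$ has gradient $(\Gamma e^{a_2},0)$ there. By (a), the unique largest function at this point is $c_1\circ\pi^{-1}$. From then on, (b) and (c) force $x_{k+2}=\pi(\zeta_k)$ and force the indices to enter in order, as long as the algorithm does not stop. In particular $pF(x_m)\ge\Gamma/2$ for $m\le n_r+1$.

Evaluation at $\pi(0,M)\in\pi(\mathcal C\cap\Omega)$ gives $pF_p^m(x_m)\le\ln(2e+1)<2$ and $p\alpha^*\le1$. Since $\Gamma/2-2>K$ and $m\le p$, the stopping test fails and the stated error inequality holds for all $m\le n_r+1$. The number of exchanges is thus $n_r+1\ge(B-1)^{r+1}$, and $B-1\ge\frac13\ln K$. ■

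This proves the left inequality of (2) for every $n\ge2$, since the square embeds in $\mathbb R^n$. The last assertion of the theorem shows that a better stopping test would not reach the accuracy (1) any sooner. If a continuous index set is wanted, linear interpolation in $t$ gives the same run with $T$ an interval.

## 3. A MATCHING UPPER BOUND

We now show that no example is substantially worse. In this section $0\le\gamma\le1$, the parameter $p$ is large in terms of $n$, and the constants in $O(\cdot)$ depend only on $n$. Thus $\ln p\le K\le2p$. The auxiliary notation of Section 2 is no longer in force. Put

$$D=K/\ln K,\qquad A=K^{1/10},\qquad R=3A^2,\qquad \tau=K^{-1/2},\qquad \kappa=2\ln K .$$

Consider the first $N\le p$ exchanges of a run, and write

$$u_k=pf(t_{k+1},\cdot),\qquad \Phi_k=\exp(pF_p^k),\qquad \phi_k=\Phi_k(x_k),\qquad U_k=pF(x_k).$$

Then $\Phi_{k+1}=\Phi_k+e^{u_k}$, the numbers $\phi_k$ increase, and

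$$u_j(x_k)\le U_k=u_k(x_k),\qquad U_k>\ln\phi_k+p\gamma\qquad(j,k\le N). \tag{10}$$

Let $V$ be the space of affine functions on $X$, and let $d\le n+1$ be its dimension.

**Definition 5.**

A *window* is a nonempty set $I=\{a,a+1,\dots,a'\}\subset\{1,\dots,N\}$. For $a<k\le a'+1$, put

$$\Psi_k=\sum_{a\le j<k}e^{u_j},\qquad \beta_k=\ln\Psi_k(x_k).$$

Let $\beta^I$ be the largest of these $\beta_k$, and put $G_k^I=U_k-\beta^I$ for $k\in I$. The window is *deep* if $G_k^I\ge D$ for all $k\in I$. A deep window defines a norm on $V$ by

$$\|v\|_I=\max\Big\{\max_{k\in I}\frac{|v(x_k)|}{G_k^I},\ p^{-2}\max_X|v|\Big\}.$$

A window $J\subset I$ is *large in $I$* if $\|v\|_I\le A\|v\|_J$ for all $v\in V$.

Note that $G_k^I\le2p$. If $J\subset I$, then $\beta^J\le\beta^I$. Hence subwindows of a deep window are deep, and $\|\cdot\|_J\le\|\cdot\|_I$.

We use two standard facts. The first concerns norms $\nu'\le\nu$ on $V$:

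$$\nu(v)>\rho\,\nu'(v)\text{ for some }v\quad\Longrightarrow\quad \operatorname{vol}\{\nu'\le1\}\ge\frac\rho d\operatorname{vol}\{\nu\le1\}. \tag{11}$$

To see this, scale $v$ so that $\nu'(v)=1$, and take a linear functional $\varphi$ with $|\varphi|\le\nu$ and $\varphi(v)=\nu(v)$. By Brunn's theorem, the section of $\{\nu\le1\}$ by $\ker\varphi$ is the largest of the parallel sections. The ball $\{\nu'\le1\}$ contains the double cone over this section with apexes $\pm v$, which gives (11).

The second concerns the *tangent*, or first-order Taylor polynomial, of $\ln\sum_je^{u_j}$ at a point $x$. It lies below that function and equals $\sum_j\mu_ju_j-\sum_j\mu_j\ln\mu_j$, where the probabilities $\mu_j$ are proportional to $e^{u_j(x)}$. So it is a convex combination of the $u_j$ plus a constant in $[0,\ln p]$. Similarly, if the sum is split into $c$ partial sums, the tangent is a convex combination of the tangents of their logarithms plus a constant in $[0,\ln c]$.

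**Proposition 6.**

*In a window $\{a,\dots,a'\}$, let $v_m$ be the tangent of $\ln\Psi_m$ at $x_m$. For $a<k\le m\le a'+1$,*

$$v_m(x_k)\ \ge\ \beta_m-1+e^{\beta_k-\beta_m}\ \ge\ \beta_k+|\beta_k-\beta_m|-1 .$$

**Proof.**

The convex function $\Phi_a+e^{\beta_m}(1+v_m-\beta_m)$ has the same value and gradient at $x_m$ as $\Phi_m=\Phi_a+\Psi_m$. So $x_m$ minimizes it over $X$, and

$$\Phi_a(x_k)+e^{\beta_m}\big(1+v_m(x_k)-\beta_m\big)\ge\phi_m\ge\phi_k=\Phi_a(x_k)+e^{\beta_k}.$$

This is the first inequality. The second follows from $e^t\ge t+|t|$. ■

The main step limits the number of large subwindows.

**Proposition 7.**

*Suppose that a deep window $I$ begins with disjoint consecutive windows $J_1,\dots,J_q$, each large in $I$. Then $q=O(\kappa^{(d+1)^2})$.*

**Proof.**

We may assume $q\le K$, since the asserted bound is $o(K)$. The symbols $a$, $\Psi_k$, $\beta_k$ and $G_k=G_k^I$ refer to $I$. For $k\in I\setminus J_1$, put $H_k=U_k-\beta_k\ge G_k\ge D$. Then $H_k+\ln p\le\kappa H_k$.

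*Part 1: comparable norms.* Let $G=\min_{k\in I}G_k$. Write $\beta^{J_1}=\beta_l$, where $l\le\max J_1+1$. Largeness of $J_1$, applied to the constant function 1, gives

$$\beta^I-\beta_l\le\min_{k\in J_1}G_k^{J_1}\le AG .$$

For $m\ge l$, Proposition 6 gives $e^{\beta_l-\beta_m}\le1+v_m(x_l)-\beta_m\le p^2$. So $\beta_l-\beta_m\le2\ln p\le AG$. Hence $H_k\le3AG_k$ for $k\in I\setminus J_1$.

For $2\le c\le q$, define

$$|v|_c=\max\Big\{\max_{k\in J_c}\frac{|v(x_k)|}{H_k},\ p^{-2}\max_X|v|\Big\}.$$

Since $J_c$ is large and $G_k^{J_c}\ge G_k\ge H_k/(3A)$, we obtain

$$|v|_c\le\|v\|_I\le R\,|v|_c . \tag{12}$$

The particular functions whose norms we estimate below are bounded by $4p$ on $X$. For them, the second entry in these norms is at most $4/p\le\tau$.

*Part 2: sparse combinations.* Let $c\ge2$ and $m_c=\max J_c+1$. For $b\le c$, let $v_{bc}$ be the tangent of $\ln\sum_{j\in J_b}e^{u_j}$ at $x_{m_c}$. By Carathéodory's theorem in $V$, there is a convex combination

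$$w_c=\sum_{b\le c}\lambda_{bc}v_{bc}$$

with at most $d+1$ nonzero weights such that $v_{m_c}-w_c$ is a constant in $[0,\ln K]$. Since $1+\ln K\le\tau D$, Proposition 6 yields

$$w_c(x_k)-\beta_k\ge|\beta_k-\beta_{m_c}|-\tau H_k\qquad(k\in J_2\cup\dots\cup J_c). \tag{13}$$

For the same $k$, by (10) and because tangents are minorants,

$$v_{bc}(x_k)-\beta_k\le\kappa H_k,\qquad\text{and}\qquad v_{bc}(x_k)-\beta_k\le0\ \text{ if }k>\max J_b. \tag{14}$$

Call $c\in\{3,\dots,q\}$ *good* if $\lambda_{c-1,c}+\lambda_{cc}\ge\tau$, and *bad* otherwise.

*Part 3: two consecutive indices cannot both be bad.* Put $\varepsilon=\kappa\tau$. If $c$ is bad, then (13) and (14) give

$$|w_c(x_k)-\beta_k|\le\varepsilon H_k,\qquad|\beta_k-\beta_{m_c}|\le2\varepsilon H_k\qquad(k\in J_{c-1}\cup J_c).$$

Suppose that $c+1$ is bad as well. Put $\bar\beta=\beta_{m_{c+1}}$ and $\psi=\ln\Psi_{m_c}\ge w_c$. These estimates for $c$ and $c+1$ give $|w_c-\bar\beta|_c\le3\varepsilon$. By (12), $|w_c-\bar\beta|_{c+1}\le3R\varepsilon$. Thus

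$$w_c(x_k)\ge\bar\beta-3R\varepsilon H_k,\qquad\psi(x_k)\le\beta_k\le\bar\beta+2\varepsilon H_k\qquad(k\in J_{c+1}). \tag{15}$$

We show that $\psi$ cannot be this flat.

Among the functionals $v\mapsto v(x_k)/H_k$ with $k\in J_{c+1}$, choose a basis of their span with maximal volume. Let $S$ be its index set, so that $|S|\le d$. By Cramer's rule, each of these functionals has coordinates in $[-1,1]$ in this basis. (This is a barycentric spanner in the sense of Awerbuch & Kleinberg, 2008.) Put

$$\bar H=\Big(\sum_{k\in S}H_k^{-1}\Big)^{-1},\qquad\bar x=\bar H\sum_{k\in S}x_k/H_k\in X .$$

Let $a\le j<m_c$ and $v=u_j-u_j(\bar x)$. Since $u_j(\bar x)\le\max_{k\in S}\beta_k\le\beta^I$, we have $v(x_j)\ge G_j$. So $\|v\|_I\ge1$ and $|v|_{c+1}\ge1/R>\tau$. One of the numbers $v(x_k)/H_k$, $k\in S$, therefore has modulus at least $1/(dR)$. These numbers sum to zero, so one of them is at least $1/(d^2R)$. Assign $j$ to such a $k$.

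For some $k\in S$, the terms assigned to $k$ make up at least the fraction $1/d$ of $\Psi_{m_c}(\bar x)$. For this $k$,

$$\psi(x_k)\ge\psi(\bar x)+\frac{H_k}{d^2R}-\ln d .$$

By (15), $\psi(\bar x)\ge w_c(\bar x)\ge\bar\beta-3dR\varepsilon\bar H$, and $\bar H\le H_k$. Combining this with the upper bound in (15), we get

$$\frac1{d^2R}\le(2+3dR)\varepsilon+\frac{\ln d}{D}.$$

The left side has order $K^{-1/5}$ and the right side is $O(K^{-3/10}\ln K)$. This is a contradiction.

*Part 4: flat indices.* Let $C_1=(d+1)(d+2)$. For $2\le s\le b\le q$, call $b$ *$s$-flat* if some *witness* $j\in J_b$ satisfies

$$0\le U_k-u_j(x_k)\le C_1\kappa H_k\qquad(k\in J_s\cup\dots\cup J_b). \tag{16}$$

We claim that for each $s$, at most $Q=O(\kappa^{d+1})$ indices are $s$-flat.

The norms $\nu_b=\max_{s\le c\le b}|\cdot|_c$ increase with $b$. Divide $\{s,\dots,q\}$ greedily into maximal intervals on which $\nu_b\le2d\,\nu_{b_0}$, where $b_0$ is the first index of the interval. By (11), the volume of the unit ball at least halves from one first index to the next. By (12), there are at most $1+d\log_2R=O(\kappa)$ intervals.

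Let $j<j'$ be witnesses of two $s$-flat indices in one interval. By (16), $\nu_{b_0}(u_j-u_{j'})\le C_1\kappa$. On the other hand,

$$u_{j'}(x_{j'})-u_j(x_{j'})\ge U_{j'}-\beta_{j'}=H_{j'},$$

so $\nu_{b_0}(u_j-u_{j'})\ge1/(2d)$. By packing, the interval contains at most $(1+4dC_1\kappa)^d$ flat indices. The claim follows.

*Part 5: counting good indices.* Let $c$ be good and let $2\le s\le c-1$. Choose $b\in\{s,\dots,c\}$ with the largest weight $\lambda_{bc}$, so that $\lambda_{bc}\ge\tau/2$. We show that $b$ is $s$-flat.

Let $k\in J_s\cup\dots\cup J_c$. By (14), the indices below $s$ contribute nothing positive to $w_c(x_k)-\beta_k$. Hence (13) and (14) give

$$-\tau H_k\le\lambda_{bc}\big(v_{bc}(x_k)-\beta_k\big)+d\lambda_{bc}\kappa H_k,$$

and so $v_{bc}(x_k)\ge\beta_k-(2+d\kappa)H_k$.

By Carathéodory's theorem, $v_{bc}$ is a constant in $[0,\ln p]$ plus a convex combination $\sum_j\mu_ju_j$ of at most $d+1$ functions with $j\in J_b$. Therefore

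$$\sum_j\mu_j\big(U_k-u_j(x_k)\big)\le H_k+\ln p+(2+d\kappa)H_k\le(d+2)\kappa H_k .$$

All terms on the left are nonnegative by (10). An index $j$ of largest weight is thus a witness for (16).

Now start with $s=2$ and select $b$ in this way. While $b\le c-2$, repeat with $s=b+1$. The selected indices are distinct and have positive weights. So the process ends within $d+1$ selections, with $b\in\{c-1,c\}$. Flatness does not depend on $c$, so each selection has at most $Q$ possible values once the preceding one is known. There are therefore at most $2(Q+\dots+Q^{d+1})$ good indices. By Part 3, $q=O(Q^{d+1})$. ■

**Proposition 8.**

*Every deep window $I$ satisfies $\ln(|I|+1)=O(\ln p\,\ln\ln K/\ln K)$.*

**Proof.**

Let $q_0$ be the bound of Proposition 7. Starting from the left, repeatedly remove the shortest initial segment that is large in $I$, until none exists. This produces $q\le q_0$ segments and a remainder. Delete the last element of each segment. We obtain $q+1$ pieces $I_1,\dots,I_{q+1}$, each empty or not large in $I$, with

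$$|I|+1=\sum_i(|I_i|+1).$$

Apply the same procedure inside each nonempty piece.

By (11), each passage to a nonempty piece multiplies the volume of the unit ball by at least $A/d$. All these balls lie between $\{\max_X|v|\le1\}$ and $\{\max_X|v|\le p^2\}$. So at most $2d\ln p/\ln(A/d)$ passages can occur in succession, and

$$|I|+1\le(q_0+1)^{1+2d\ln p/\ln(A/d)} .$$

Since $\ln(q_0+1)=O(\ln\ln K)$, the result follows. ■

It remains to divide a run into few deep windows.

**Theorem 9.**

*For every $n$ there are constants $C_n$ and $p_n$ such that, for $p\ge p_n$ and $0\le\gamma\le1$,*

$$\ln N_n(p,\gamma)\le C_n\frac{\ln p\,\ln\ln K}{\ln K}.$$

**Proof.**

In any window $I=\{a,\dots,a'\}$ we have $\Psi_k(x_k)=\phi_k-\Phi_a(x_k)\le\phi_k-\phi_a$. Hence

$$\beta^I\le\ln(\phi_{a'+1}-\phi_a). \tag{17}$$

Let $b\le N$ be the least index with $\min_{k\le b}U_k<\ln\phi_{b+1}+D$. If there is none, then $\{1,\dots,N\}$ is deep and Proposition 8 bounds $N$. Otherwise $\{1,\dots,b-1\}$ is deep or empty. Since $\Phi_{N+1}$ has at most $2p$ terms,

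$$\ln\phi_{N+1}\le\min_{k\le b}U_k+\ln(2p)<\ln\phi_{b+1}+D+\ln(2p).$$

Put $\Delta=\ln(1+e^{p\gamma-D})$. Divide $\{b+1,\dots,N\}$ into at most $E=1+(D+\ln(2p))/\Delta$ consecutive groups, in each of which $\ln\phi_k$ varies by at most $\Delta$. If $I=\{a,\dots,a'\}$ is a group without its last element, then (17) gives $\beta^I\le\ln\phi_a+p\gamma-D$. By (10), $I$ is deep.

Put $\ell=\ln p/\ln K$, so that $D\le p\gamma/2+\ell$. By concavity of the logarithm,

$$\Delta\ge e^{-\ell}\ln(1+e^{p\gamma/2})\ge e^{-\ell}(1+p\gamma)/4 .$$

Thus $E=O(e^\ell\ln p)$, and Proposition 8 gives

$$\ln N\le\ell+\ln\ln p+O(\ell\ln\ln K)=O(\ell\ln\ln K).$$

The last step uses $K\le2p$ and the fact that $\ln\ln K/\ln K$ decreases for large $K$.

Since $K\ge\ln p$, this bound gives $N\le p^{o(1)}<\lfloor p\rfloor$. So no run reaches $\lfloor p\rfloor$ exchanges, and the bound holds for the entire run. ■

The same proof works for any initial set of at most $p$ indices. It therefore also covers the final stage of a run in which $p$ was first raised geometrically to its final value.

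## 4. EXAMPLES OF PARAMETER CHOICES

Fix $n\ge2$, let $\gamma\to0$, and write $L=\ln(1/\gamma)$. For each choice of $p$ in Table 1, Theorem 9 gives $\ln m=o(p\gamma)$. All three choices thus guarantee the same accuracy $(1+o(1))\gamma$ in (1). Their worst-case costs, which follow from (2), are very different.

Table 1. The worst-case number of exchanges at accuracy $(1+o(1))\gamma$

| $p$ | $N_n(p,\gamma)$ |
|---|---|
| $L/\gamma$ | $\exp\{\Theta(L\ln\ln L/\ln L)\}$ |
| $e^{\sqrt L}/\gamma$ | $\exp\{\Theta(\sqrt L\,\ln L)\}$ |
| $\gamma^{-1.01}$ | $L^{\Theta(1)}$ |

The threshold for a polylogarithmic count can be located exactly.

**Theorem 10.**

*Fix $n\ge2$ and $C\ge1$, and let $p=p(\gamma)$ satisfy $1/\gamma\le p\le\gamma^{-C}$. Then $N_n(p,\gamma)$ is bounded by a fixed power of $L$ as $\gamma\to0$ if and only if $\liminf_{\gamma\to0}(\ln p)/L>1$.*

**Proof.**

Put $\ell=\ln p/\ln K$. If the lower limit exceeds 1, then $\ell$ is bounded, and Theorem 9 gives $\ln N_n=O(\ln L)$.

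Otherwise $K=p^{o(1)}$ along some sequence $\gamma\to0$, so $\ell\to\infty$ and Theorem 4 applies. If $\ell\le\sqrt{\ln p}$, then $\ell\ln\ln K\ge\frac12\ell\ln\ln p$. If $\ell>\sqrt{\ln p}$, then $\ell\ln\ln K\ge\sqrt{\ln p}$. Hence $\ln N_n/\ln L\to\infty$ along the sequence. ■

## 5. CONCLUSION

We determined the logarithm of the worst-case number of entropic exchanges up to constant factors. The result holds for bounded affine programs in fixed dimension $n\ge2$, with a large constant parameter $p$ and $p\gamma+\ln p\le p^{1/100}$. With most violated indices, finite termination improves to a bound of $p^{o(1)}$ exchanges, and the planar example shows that the exponent has the right order. The parameter $p$ therefore governs the number of subproblems as well as the accuracy, which the error bound (1) does not reveal.

These results are asymptotic, and the example needs a very large $p$. The lower bound is also a worst-case lower bound for the relaxed algorithm of Lin, Wu & Sheu (2012) with $p$ held constant. The upper bound uses most violated indices and a fixed feasible set. We have not proved it for arbitrary violated indices or for simultaneous exchange of constraints.
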